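# Recommendation from partial rankings for low-rank preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender based on partial rankings asks users to sort products and never asks for a rating. Matching each user with a similar member of a committee requires a committee with a representative of every class of users. Preferences governed by $d$ hidden factors can have exponentially many such classes.

We present recommenders whose cost is polynomial in $d$. Assume that users answer according to fixed rankings, consistent with an unknown $[0,1]$-valued utility matrix of rank at most $d$. A committee of $\mathrm{poly}(d,r,1/\varepsilon)$ random users provides its rankings. Every user then sorts $\mathrm{poly}(d,r,1/\varepsilon)$ adaptively chosen products and receives $r$ of them. On average over the users, these fall short of her $r$ favorites by at most $\varepsilon$ in expected utility. Both sizes are independent of the numbers of users and products, the running time is polynomial, and no product features are needed. If committee members can name their favorites, then none of the $m$ users has to sort more than $\lceil n/m\rceil\,\mathrm{poly}(d,r,1/\varepsilon,\log n)$ of the $n$ products.

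## 1 Introduction & related work

Collaborative filtering serves one user by exploiting the answers of others. Drineas, Kerenidis and Raghavan [2] analyzed it with a small committee that rates many products, assuming well-separated types of users. Hémon, Largillier and Peyronnet [1] argued that orderings are more reliable than ratings. In their recommender, each user sorts a small set of *witness products* and receives the favorites of a committee member who sorted them in the same way. The committee must therefore represent every class of users that is to be served.

Exact ratings allow much more. If the utility matrix has rank $d$, a user is a linear combination of $d$ other users and need not resemble any of them (see [5]). Orderings do not preserve linear combinations. The question is whether a committee and witness products of polynomial size still suffice when only orderings are available.

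We prove that they do, for noiseless answers and an average loss of $\varepsilon$ in utility (Theorem 1). We need no separation between classes, incoherence, margin, bound on numerical precision, or distributional assumption. The guarantee tolerates inverse-polynomial entrywise deviations from low rank. It also extends to any large low-rank group of users, whatever the rankings of the others (Corollary 2).

Earlier work differs in its input or in its guarantee. The recommenders of [3, 6] use binary grades, and that of [4] uses selections drawn from a mixture model. The comparison-based algorithms of [7] rely on groups of users with similar tastes. Low-rank estimation from comparisons has been analyzed under known logistic models [8, 9], and from ratings under a common Lipschitz distortion [10]. Closest to our model are [11] and [12], which allow a different monotone distortion for each user. The first bounds a surrogate loss on random lists, which does not control a user's best product. The second uses nearest neighbors, so its guarantee depends on the mass of small latent balls, which can be exponentially small in $d$. Comparison-based search with rank nets [13] similarly depends on a doubling constant.

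When the feature vectors of the products are *known*, few comparisons suffice under various conditions [14, 15, 16]. We borrow the outer loop of Kane, Lovett, Moran and Zhang [15]: sort a sample, infer from differences of consecutive elements, discard what was inferred, and analyze by symmetry. Our contribution is to carry out such inference without the features and without reconstructing them. We also use additive representations of preferences [17], ridge leverage scores [18], multiplicative weights [19], round-by-round training [20] and the perceptron [21]. To our knowledge, no earlier work obtains our guarantee from rankings alone at a cost polynomial in $d$.

Section 2 gives the model and the idea of the method. Section 3 determines how many witnesses and committee members are enough. Section 4 contains the recommenders and the main theorem. Section 5 shows that we cannot keep a single witness set or ask for exact favorites.

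## 2 Framework and principle of the method

### 2.1 Modeling of users and products

There are $m$ users in $\mathcal U$ and $n\ge r$ products in $\mathcal P$. Each user $u$ has a fixed strict total order $\prec_u$ on $\mathcal P$, where $x\prec_u y$ means that she prefers $y$. When asked to sort some products, she reports the restriction of $\prec_u$. Her $r$ favorites are $p_1(u)\succ_u\dots\succ_u p_r(u)$. *Random users* are always drawn uniformly and independently, with replacement.

**Definition 1.** *A $(d,\xi)$-model is a family of functions $f_u:\mathcal P\to[0,1]$, $u\in\mathcal U$, such that:*

1. *$x\prec_u y$ implies $f_u(x)\le f_u(y)$;*
2. *every $f_u$ is within $\xi$, in the supremum norm, of a common linear subspace of $\mathbb R^{\mathcal P}$ of dimension at most $d$.*

For $\xi=0$ this says that the rankings come from a utility matrix of rank at most $d$, with ties broken arbitrarily. A population with $\theta$ distinct rankings, as in [1], has a $(\theta,0)$-model. Our algorithms never see the model.

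**Definition 2.** *If $u$ is recommended the products $x_1\succ_u\dots\succ_u x_r$, her regret is*
$$\mathrm{reg}(u)=\max_{j\le r}\big(f_u(p_j(u))-f_u(x_j)\big).$$

The benchmark is the top of the entire catalogue, which a small random sample of products may miss by a constant. As in [3], the aim is to discover good products after few trials, so we may recommend products that the user has examined.

### 2.2 Principle of the method

We select a few random users, called *pilots*. A typical user's utility is a linear combination of their utilities. Each pilot's utility is in turn a nonnegative combination of indicators "this product lies above a given cut in my ranking". These indicators can be observed, so we use them as features.

There are too many cuts to treat them as ordinary features. Nor can we simply keep a coarse grid of them, because a pilot's utility may jump between two adjacent products, and her ranking does not show where.

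We therefore put a probability distribution on the cuts. For *every* such distribution, sorting a small witness set lets us discard half of the remaining products, using linear relations that are accurate on a typical cut. We then train the distribution on committee members' favorites. After training, the relations that discard a random user's favorites are accurate on *each* cut in expectation. In particular they are accurate where the jumps are, although we never locate a jump.

## 3 Recommendation under ordinal information

### 3.1 Size of the witness sets

This subsection uses no utility model. Fix integers $c,K,k\ge1$ and reals $\rho\ge1$ and $0<\delta\le1$. Put $w=2k-1$.

A *profile* consists of maps $s_1,\dots,s_c:\mathcal P\to\{0,\dots,K\}$. A *cut* is a pair $e=(i,h)\in[c]\times[K]$. Define
$$\varphi(x)_{(i,h)}=\mathbf 1[s_i(x)\ge h].$$
For a positive probability distribution $\pi$ on cuts, write $\|z\|_\pi^2=\sum_e\pi(e)z_e^2$.

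**Definition 3.** *Let $y_1\preceq_u\dots\preceq_u y_w$ be witnesses. A certificate for a product $x$ is a pair $(y,\alpha)$ with the following properties. The product $y$ is a witness, and at least $r$ distinct witnesses are $\succeq_u y$. The vector $\alpha\in\mathbb R^{w-1}$ and the residual*
$$\Lambda=\varphi(x)-\varphi(y)-\sum_{j<w}\alpha_j\big(\varphi(y_{j+1})-\varphi(y_j)\big)\tag{1}$$
*satisfy*
$$\|\alpha\|_2^2+\rho\|\Lambda\|_\pi^2\le\delta^2.\tag{2}$$

A **round** for a user $u$ and a set $S\subseteq\mathcal P$ does nothing if $S$ is empty. Otherwise it draws $w$ witnesses independently and uniformly from $S$, and asks $u$ to sort them. It removes from $S$ the witnesses and all products that have a certificate.

For each removed product that is not a witness, we *record* the certificate with the lowest possible $y$ and with $\alpha$ minimizing the left side of (2). Finding it takes at most $w$ least-squares computations.

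**Lemma 1.** *Let each of $z_1,\dots,z_k$ be a difference $\varphi(x)-\varphi(x')$, and put*
$$\kappa_j=\min_\alpha\Big(\|\alpha\|_2^2+\rho\Big\|z_j-\sum_{l\ne j}\alpha_lz_l\Big\|_\pi^2\Big).$$
*Then $\sum_j\kappa_j/(1+\kappa_j)\le c+4\sqrt{\rho ck}$.*

*Proof.* Use the inner product $\langle z,z'\rangle=\rho\sum_e\pi(e)z_ez'_e$, and let $A=\sum_jz_j\otimes z_j$. Solving the least-squares problem gives $\kappa_j=\langle z_j,(I+A-z_j\otimes z_j)^{-1}z_j\rangle$. The Sherman–Morrison formula then gives $\kappa_j/(1+\kappa_j)=\langle z_j,(I+A)^{-1}z_j\rangle$. So the sum to be bounded is the trace of $A(I+A)^{-1}$.

This operator is at most $I$ and at most $A$. Splitting its trace over a subspace $V$ and over $V^\perp$ gives
$$\operatorname{tr}A(I+A)^{-1}\le\dim V+\sum_j\operatorname{dist}(z_j,V)^2.\tag{3}$$

Put $H=\sqrt{\rho ck}$. For each $i$, scan the cuts $(i,1),\dots,(i,K)$ and split them into intervals. Start a new interval whenever adding the next cut would leave the current one with $\pi$-mass above $1/H$. Every interval is a singleton or has mass at most $1/H$. Two consecutive intervals together have mass above $1/H$, so there are at most $c+2H$ intervals in all.

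Let $V$ be the space of vectors constant on each interval. For each $i$, the vector $z_j$ is nonconstant on at most two intervals, and neither is a singleton. Setting it to zero on those intervals gives an element of $V$. Hence $\operatorname{dist}(z_j,V)^2\le2\rho c/H$, and (3) is at most $c+2H+2\rho ck/H=c+4H$. ∎

The bound does not depend on $K$. We can therefore choose the number of witnesses first and make the profile as fine as we wish afterwards.

**Proposition 1.** *Let $k\ge\max(2r,\,1600\rho c/\delta^4)$. For every $u$, $S$, profile and $\pi$, a round leaves at most $|S|/2$ products in expectation.*

*Proof.* Draw one more uniform element $x$ of $S$. Sort it together with the witnesses into $x_1\preceq_u\dots\preceq_u x_{2k}$, ordering copies of a product at random. Given this list, the position of $x$ is uniform.

Apply Lemma 1 to $z_j=\varphi(x_{2j})-\varphi(x_{2j-1})$. If $\kappa_j>\delta^2$, then $\kappa_j/(1+\kappa_j)>\delta^2/2$. Since $c\le\sqrt{\rho ck}$, the fraction of such $j$ is at most
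$$10\delta^{-2}\sqrt{\rho c/k}\le1/4.$$
Also, at most $r$ positions hold a product that occurs once and is among the $r$ best distinct products of the list. They form a fraction at most $1/4$ of the positions.

Suppose $x$ avoids both kinds of exception. If it occurs more than once, it is a witness. Otherwise let $y$ be the other element of its pair. At least $r$ distinct witnesses are $\succeq_u y$. All other pairs stay consecutive when $x$ is deleted from the list. Thus the minimizer defining $\kappa_j$ gives, up to sign, a certificate for $x$. So $x$ is removed with probability at least $1/2$. ∎

### 3.2 Size of the committee

Committee members act as pilots, supply samples of products, and train $\pi$. We treat these roles in order, for a fixed $(d,\xi)$-model.

**Lemma 2.** *Let $u,v_1,\dots,v_c$ be random users. There is an event "$u$ is spanned", of probability at least $1-2d/(c+1)$, and a vector $a\in\mathbb R^c$, both determined by these users, such that*
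$$\|a\|_2\le1,\qquad \mathbb E\|a\|_2^2\le\frac{2d}{c+1},$$
*and $\|f_u-\sum_ia_if_{v_i}\|_\infty\le2c\xi$ whenever $u$ is spanned.*

*Proof.* Fix for each user an approximation in the subspace of Definition 1. Let $g_0,\dots,g_c$ be those of $u,v_1,\dots,v_c$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{c+1}$ onto the column space of the matrix with rows $g_i$, and put $\lambda=\Pi_{00}$. Since $\operatorname{tr}\Pi\le d$, symmetry gives $\mathbb E\lambda\le d/(c+1)$.

Call $u$ spanned if $\lambda\le1/2$. The probability bound follows from Markov's inequality. Put $a_i=\Pi_{0i}/(1-\lambda)$ if $u$ is spanned, and $a=0$ otherwise.

When $u$ is spanned, $g_0=\sum_{i\ge0}\Pi_{0i}g_i$ gives $g_0=\sum_{i\ge1}a_ig_i$. The identity $\sum_{i\ge0}\Pi_{0i}^2=\lambda$ gives $\|a\|_2^2=\lambda/(1-\lambda)\le2\lambda\le1$. The approximation error is at most $(1+\|a\|_1)\xi\le2c\xi$. ∎

**Definition 4.** *Let $v$ be a user, $\nu$ a distribution on $\mathcal P$, and $\lhd$ a total order on $\mathcal P$. Draw $K$ independent landmarks from $\nu$, and let $v$ sort them as $q_1\preceq_v\dots\preceq_v q_K$. The slot $s(x)$ is the index of the $\lhd$-greatest landmark that is $\unlhd x$. We take the largest index if this landmark is repeated, and $s(x)=0$ if there is none.*

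Ideally $\lhd$ is $\prec_v$, but it may also be a prediction of that order. For the analysis, put $f_v(q_0)=0$, $\gamma_h=f_v(q_h)-f_v(q_{h-1})$, and
$$\tilde f_v(x)=f_v(q_{s(x)})=\sum_h\gamma_h\mathbf 1[s(x)\ge h].\tag{4}$$
The $\gamma_h$ are nonnegative and sum to at most one. We measure the quality of $\lhd$ by
$$\Delta(\lhd)=\mathbb E_{x,y\sim\nu}\big[(f_v(x)-f_v(y))_+\,\mathbf 1[x\lhd y]\big].$$
In particular $\Delta(\prec_v)=0$.

**Lemma 3.** *For $x\sim\nu$ independent of the landmarks,*
$$\mathbb E|f_v(x)-\tilde f_v(x)|\le\frac1{K+1}+2K\Delta(\lhd).$$

*Proof.* See the appendix.

We now train $\pi$ for a fixed profile with $cK\ge2$. Suppose we can sample independent triples $(u,S,X)$ from a fixed law, where $X$ is a set of $r$ *target* products. When a round is run on $(u,S)$, its *loss* at a cut $e$ is
$$\ell(e)=\sum\Lambda_e^2,$$
summed over the targets for which a certificate is recorded. This loss can be observed. From (1) and (2) we have $|\Lambda_e|\le1+\|\alpha\|_1\le w$, and so
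$$0\le\ell(e)\le B:=rw^2,\qquad\sum_e\pi(e)\ell(e)\le r\delta^2/\rho.\tag{5}$$

**Training** starts with weight one on every cut and takes $T=\lceil\rho w^2\ln(cK)/\delta^2\rceil$ steps. At step $j$, let $\pi_j$ be the normalized weights. Run a round with $\pi_j$ on a fresh triple, observe its loss $\ell_j$, and multiply the weight of each cut $e$ by $1+\ell_j(e)/B$. At the end, output $\pi_J$ for a uniform $J\in[T]$.

**Proposition 2.** *Run a round with the trained distribution on a fresh triple. For every cut $e$, we have $\mathbb E\,\ell(e)\le3r\delta^2/\rho$, where the expectation includes the training.*

*Proof.* By (5), the final total weight is at most $cK\exp(Tr\delta^2/(\rho B))$. Since $1+z\ge2^z$ on $[0,1]$, the final weight of $e$ is at least $2^{\sum_j\ell_j(e)/B}$. Therefore
$$\ln2\cdot\sum_j\ell_j(e)\le B\ln(cK)+Tr\delta^2/\rho\le2Tr\delta^2/\rho.$$
The triple used at step $j$ is independent of $\pi_j$. Hence $\mathbb E\,\ell(e)=T^{-1}\sum_j\mathbb E\,\ell_j(e)$, and we conclude using $2/\ln2<3$. ∎

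### 3.3 Reducing and sharing the work

Each of the next two constructions is used in one initialization. Their proofs are in the appendix.

The first replaces the catalogue by a *short list*. Fix pilots $v_1,\dots,v_c$. Draw $K_0$ landmarks independently, each a uniformly chosen favorite of a random user. Make each landmark a cell by itself. Put two other products in the same cell if no pilot ranks a landmark between them.

The short list keeps $r$ products of each cell, or the whole cell if it is smaller. A fixed rule then assigns to the favorites $p_j(u)$ distinct short-listed products $\hat p_j(u)$ from the same cells.

**Proposition 3.** *The short list has at most $2r(K_0+1)^c$ products. For an independent random user $u$,*
$$\mathbb E\sum_{j\le r}\sum_{i\le c}\big|f_{v_i}(p_j(u))-f_{v_i}(\hat p_j(u))\big|\le\frac{2rc}{K_0+1}.$$

The second construction lets a *panel* of other users answer in place of a pilot. For $0<\beta\le1$, put
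$$c'=\lceil6d/\beta\rceil,\qquad K'=\lceil6c'/\beta\rceil,\qquad T'=\lceil9c'K'/\beta^2\rceil.$$

**Proposition 4.** *Let $v$ be a random user and $\nu$ a random distribution on products, possibly dependent on $v$. Draw an independent panel of $c'$ random users. Let $v$ and the panel sort $K'+2T'$ independent samples of $\nu$. From their answers one can construct, in polynomial time, an order $\lhd$ with*
$$\mathbb E\,\Delta(\lhd)\le\beta+4c'\xi.$$
*Comparing two products in $\lhd$ requires only that the panel sort them together with the samples.*

## 4 Recommenders

The parameters are $d,r\ge1$ and $0<\varepsilon<1$. Put
$$\delta=\varepsilon/6,\qquad c=\lceil2d/\delta\rceil,\qquad K_0=\lceil2rc/\delta\rceil.$$
Let $N=2r(K_0+1)^c$ in case 1 and $N=n$ in case 2. Then define, in this order,
$$R=\lceil\log_2(N/\delta)\rceil,\qquad\rho=6drR,\qquad k=\lceil1600\rho c/\delta^4\rceil,\qquad w=2k-1,$$
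$$\tau=\frac{\delta}{8Rwc},\qquad K=\lceil2/\tau\rceil,\qquad\beta=\frac{\tau}{4K}.$$
Each initialization produces a set $S_1$ and, for every $t\le R$, a profile $\varphi^t$ and a distribution $\pi^t$. Both use the same algorithm to serve a user.

**Algorithm**

**Input:** a user $u$.

**Output:** $r$ products.

**Behavior:**

1. For $t=1,\dots,R$, run a round on $(u,S_t)$ with $\varphi^t$ and $\pi^t$. Call the remaining set $S_{t+1}$.
2. Ask $u$ to sort all the witnesses she has seen.
3. Output the best $r$ distinct witnesses, adding arbitrary products if there are fewer than $r$.

The data for the rounds are built in order. Once rounds $1,\dots,t-1$ are ready, we can draw a *$t$-triple* $(u,S_t,X)$. To do so, we recruit a random user, obtain her favorites and hence her targets $X=\{\hat p_1(u),\dots,\hat p_r(u)\}$, and run the first $t-1$ rounds for her.

A sample of the distribution $\nu_t$ is obtained from a fresh $t$-triple. With probability $1/2$ it is a uniform element of $X$. Otherwise it is a uniform element of $S_t$, or of $X$ if $S_t$ is empty. The *committee* consists of the pilots and all the users recruited for triples or for the short list.

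**Initialization case 1**

- Draw $c$ random pilots. Take $S_1$ and the targets from Proposition 3.
- For $t=1,\dots,R$:
  - Draw $K$ landmarks from $\nu_t$. Define $\varphi^t$ by the slots of Definition 4, using for each pilot her own order.
  - Train $\pi^t$ on fresh $t$-triples.

**Initialization case 2**

- Draw $c$ random pilots. Put $S_1=\mathcal P$ and $\hat p_j(u)=p_j(u)$. Split $\mathcal P$ into $m$ batches of size at most $\lceil n/m\rceil$. Number users and batches modulo $m$.
- For $t=1,\dots,R$:
  - Draw independent uniform residues $\sigma_1,\dots,\sigma_{c'}$. The panel of batch $b$ consists of the users $b+\sigma_1,\dots,b+\sigma_{c'}$.
  - For each pilot and each nonempty batch, construct the order of Proposition 4. Use the same $K'+2T'$ samples of $\nu_t$ for all of them.
  - Draw $K$ further landmarks from $\nu_t$. Define $\varphi^t$ by Definition 4, computing each pilot's slot of $x$ with the order built for that pilot and the batch of $x$.
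  - Train $\pi^t$ on fresh $t$-triples.

**Theorem 1.** *There is a bound $Q$, polynomial in $d,r,1/\varepsilon$ in case 1 and in $d,r,1/\varepsilon,\log n$ in case 2, with the following properties. For every population of fixed rankings and every $(d,\xi)$-model of it,*
$$\frac1m\sum_{u\in\mathcal U}\mathbb E\,\mathrm{reg}(u)\le\varepsilon+Q\xi.$$
*The committee has at most $Q$ members. The initialization and each recommendation take at most $Qn$ arithmetic operations. Moreover:*

1. *In case 1, the initialization uses only the committee's rankings. Serving a user shows her $\tilde O(rd^4/\varepsilon^7)$ products in $\tilde O(d/\varepsilon)$ rounds, where $\tilde O$ hides powers of $\log(2dr/\varepsilon)$.*
2. *In case 2, committee members are asked to name their $r$ favorites. Apart from this, every user, including the committee members, sorts at most $Q\lceil n/m\rceil$ products.*

*Proof.* **Costs.** All the parameters other than $N$ are polynomially bounded, and so is $\log N$. The committee has at most $c+K_0+R(K+K'+2T'+T)$ members. Serving a user shows her at most $Rw$ products. In case 1 we have $R=\tilde O(d/\varepsilon)$ and $w=\tilde O(rd^3/\varepsilon^6)$.

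In case 2, each user holds $c'$ panel seats for each $t$. For each seat she sorts one batch together with $K+K'+2T'$ samples. Pilots sort only the samples. In both cases the computation is polynomial for each product and each nonempty batch.

**Accuracy of the profiles.** For round $t$, let $\tilde f_{v_i}$ and $\gamma^t_{(i,h)}$ be given by (4), and put
$$\mathrm{err}_t(x)=2c\xi+\sum_i|f_{v_i}(x)-\tilde f_{v_i}(x)|.$$
Let $x$ be a fresh sample of $\nu_t$. In case 1, Lemma 3 bounds the expectation of each summand by $\tau$.

In case 2, the panel of the batch of $x$ consists of random users. They are independent of the pilots, of $\nu_t$, of $x$, and of the other samples of $\nu_t$. Lemma 3 and Proposition 4 therefore bound the expectation of each summand by
$$\frac1{K+1}+2K(\beta+4c'\xi)\le\tau+8Kc'\xi.$$
In both cases,
$$\mathbb E\,\mathrm{err}_t(x)\le c\tau+10cKc'\xi.\tag{6}$$

**Value of a certificate.** Let $u$ be a random user independent of the initialization, and suppose she is spanned by the pilots. In round $t$, consider
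$$F(x)=\sum_{i,h}a_i\gamma^t_{(i,h)}\varphi^t(x)_{(i,h)}=\sum_ia_i\tilde f_{v_i}(x).$$
This is linear in $\varphi^t(x)$. Since $|a_i|\le1$, we have $|f_u-F|\le\mathrm{err}_t$. For a certificate $(y,\alpha)$ of $x$, equation (1) gives
$$F(x)-F(y)=\sum_j\alpha_j\big(F(y_{j+1})-F(y_j)\big)+\sum_{i,h}a_i\gamma^t_{(i,h)}\Lambda_{(i,h)}.$$

Because $u$ sorted the witnesses, the differences $f_u(y_{j+1})-f_u(y_j)$ are nonnegative and sum to at most one. By (2), $|\alpha_j|\le\delta\le1$. We replace $F$ by $f_u$ and apply the Cauchy–Schwarz inequality to the last sum, using $\sum_h\gamma^t_{(i,h)}\le1$. This yields
$$f_u(x)-f_u(y)\le\delta+\|a\|_2\Big(\sum_e\gamma_e^t\Lambda_e^2\Big)^{1/2}+\mathrm{err}_t(x)+3\sum_j\mathrm{err}_t(y_j).\tag{7}$$

**From certificates to regret.** Let $\ell^t$ be the loss of round $t$ for the targets of $u$. Let $y^t_j$ be its witnesses, of which there are none if $S_t$ is empty. Define
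$$L=\sum_{j\le r}|f_u(p_j(u))-f_u(\hat p_j(u))|,\qquad Z=\sum_t\sum_e\gamma^t_e\ell^t(e),$$
$$Y=\sum_t\Big(\sum_{j\le r}\mathrm{err}_t(\hat p_j(u))+3\sum_j\mathrm{err}_t(y^t_j)\Big).$$
Let $\mathcal E$ be the event that $u$ is spanned and $S_{R+1}=\emptyset$. By Lemma 2 and Proposition 1,
$$\Pr[\neg\mathcal E]\le\frac{2d}{c+1}+N2^{-R}\le2\delta.$$
We claim that on $\mathcal E$,
$$\mathrm{reg}(u)\le L+\delta+\|a\|_2\sqrt Z+Y.\tag{8}$$

Fix $j\le r$. The distinct targets $\hat p_1(u),\dots,\hat p_j(u)$ all have utility at least $f_u(p_j(u))-L$. If all of them became witnesses, the $j$th recommendation has at least this utility. Otherwise one of them was removed with a recorded certificate $(y,\alpha)$. At least $r$ distinct witnesses are $\succeq_u y$, so the $j$th recommendation has utility at least $f_u(y)$. Inequality (7) then proves (8).

**Expectations.** In case 2 we have $L=0$. In case 1, Lemma 2 and Proposition 3 give
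$$\mathbb E[L\mathbf 1_{\mathcal E}]\le\delta+4rc\xi.$$

Condition on everything constructed before the training of $\pi^t$. The numbers $\gamma^t_e$ are then fixed and sum to at most $c$, and $u$ supplies a fresh $t$-triple. Proposition 2, summed over cuts and rounds, gives
$$\mathbb EZ\le\frac{3rRc\delta^2}{\rho}=\frac{c\delta^2}{2d}.$$
By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|a\|_2\sqrt Z\big]\le\big(\mathbb E\|a\|_2^2\cdot\mathbb EZ\big)^{1/2}\le\delta.$$

Finally, condition on everything constructed before step $t$ of the initialization. The targets of $u$ and her round-$t$ witnesses are then independent of the function $\mathrm{err}_t$. By the definition of $\nu_t$, a uniform target equals a given product $x$ with probability at most $2\nu_t(x)$. The same bound holds for each witness. Using (6) and $r\le w$,
$$\mathbb EY\le R(2r+6w)(c\tau+10cKc'\xi)\le\delta+80RwcKc'\xi.$$

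Regret is at most one outside $\mathcal E$. Adding the bounds gives $\mathbb E\,\mathrm{reg}(u)\le6\delta+Q\xi$. ∎

**Corollary 1.** *Suppose the rankings are consistent with a nonnegative utility matrix of rank at most $d$. Then $(m+n)\,\mathrm{poly}(d,1/\varepsilon)$ pairwise comparisons and polynomial time suffice to recommend one product to every user, so that a random user obtains at least $1-\varepsilon$ times her maximum utility with probability at least $1-\varepsilon$.*

*Proof.* Divide each nonzero row by its maximum. This gives a $(d,0)$-model. Apply case 1 with $r=1$ and accuracy $\varepsilon^2$, and use Markov's inequality. A committee member finds her favorite with $n-1$ comparisons, and a pilot only compares products with landmarks. ∎

**Corollary 2.** *Let $G$ be an unknown group of at least $\mu m$ users whose rankings have a $(d,0)$-model. Let the other users have arbitrary fixed rankings. Run with accuracy $\mu\varepsilon$, either recommender has average expected regret at most $\varepsilon$ on $G$.*

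*Proof.* Put $f_u=0$ for $u\notin G$. The zero function is consistent with every ranking, so this gives a $(d,0)$-model of the whole population. By Theorem 1, the total expected regret is at most $\mu\varepsilon m\le\varepsilon|G|$. ∎

## 5 Lower bounds

Our recommenders depart from [1] in three ways. They use several witness sets, they go beyond the committee's favorites, and they accept a small regret. Low-rank populations force all three changes. In the constructions below, ties are broken by a fixed order on the products.

**Proposition 5.** *Fix $r$. For all large $d$ there are $D=2^{\Omega(d)}$ and a population with a $(d,0)$-model on which each of the following has average expected regret at least $1/20$:*

1. *any recommender that learns about the user only from her sorting of one set of at most $D/2$ products;*
2. *any recommender that outputs only favorites of a committee of at most $D$ users, chosen before the user arrives.*

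*This holds even if the utility matrix is known.*

*Proof.* Put $\zeta=1/(20r)$ and $s=\lfloor(d-1)/(2r)\rfloor$. Hoeffding's inequality for random sign vectors gives $D=\lfloor e^{s\zeta^2/4}\rfloor$ unit vectors $z_i\in\mathbb R^s$ with $|\langle z_i,z_j\rangle|\le\zeta$ for $i\ne j$. Index both users and products by $[D]\times[2r]$, and let
$$M\big((i,a),(j,b)\big)=5\zeta b+(1+\mathbf 1[a=b])\langle z_i,z_j\rangle.$$
This matrix has rank at most $2rs+1\le d$ and entries in $[0,5/2]$. Take $f=2M/5$. User $(i,a)$ has $M$-value at least $2$ for product $(i,a)$ and at most $3/2$ for all others. Missing her own product thus costs at least $1/5$.

On the products with $j\ne i$, she sorts first by $b$ and then by $\langle z_i,z_j\rangle$, whatever $a$ is. With probability at least $1/2$, the witness set contains no product with first coordinate $i$. Her answer is then independent of $a$, and $r$ recommendations miss her product with probability at least $1/2$. This proves the first claim.

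For the second claim, the committee's favorites cover at most half of the $2rD$ products. ∎

In [1], a recommendation is called *good* if it contains one of the user's $r$ favorites.

**Proposition 6.** *Let $n=D^2$ with $D\ge r$. Suppose a recommender reads the rankings of at most $c$ users, and then adaptively shows at most $w$ products to an independent random user. For some population with a $(3,0)$-model, its recommendation is good with probability at most $(c+r(w+r))/\sqrt n$.*

*Proof.* Take users $1,\dots,D$, and split the products into $D$ groups of size $D$. Let $b_x$ be the group of $x$, and assign distinct primes $\lambda_x$ to the products. Mark $r$ random products in each group, independently. Put
$$M(u,x)=\mathbf 1[x\text{ is marked}]-2(u-b_x)^2\lambda_x.$$
Each column is a quadratic polynomial in $u$. Hence the rank is at most three, also after an affine rescaling to $[0,1]$.

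For $b_x\ne u$, the numbers $2(u-b_x)^2\lambda_x$ are distinct even integers, all at least four. So the ranking of $u$ depends only on the marks in group $u$, and those marked products are her favorites.

With probability at least $1-c/D$, her ranking has not been read, and her marks are still uniformly random. Until she is shown one of them, she answers as if nothing were marked. The at most $w+r$ products shown or recommended along this sequence of answers include one of her marks with probability at most $r(w+r)/D$. Averaging over the marks gives the required population. ∎

## 6 Conclusion

For noiseless rankings with a low-rank utility model, a committee and witness sets of polynomial size give small average regret against the whole catalogue, in polynomial time. A user does not need to resemble any committee member.

Our exponents are large, and we make no claim about practical performance. It remains open to find the best exponents, to handle noisy answers, and to decide whether the balanced workload of case 2 is possible when nobody can name her favorites.

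## 7 Appendix

*Proof (of Lemma 3).* The product $x$ and the landmarks are $K+1$ exchangeable samples. We sum the error over the $K+1$ choices of the sample that plays the role of $x$.

List the distinct sampled products as $x_1\lhd\dots\lhd x_l$, and put $f_v(x_0)=0$. A repeated product contributes zero. A product $x_j$ occurring once contributes $|f_v(x_j)-f_v(x_{j-1})|$. The total is therefore at most
$$\sum_j|f_v(x_j)-f_v(x_{j-1})|=f_v(x_l)+2\sum_{j\ge2}\big(f_v(x_{j-1})-f_v(x_j)\big)_+.$$
Bound the last sum by the sum of $(f_v(y)-f_v(y'))_+\mathbf 1[y\lhd y']$ over all $K(K+1)$ ordered pairs of samples. The expected total is then at most $1+2K(K+1)\Delta(\lhd)$. Dividing by $K+1$ proves the lemma. ∎

*Proof (of Proposition 3).* There are at most $K_0$ landmark cells and $(K_0+1)^c$ other cells, which gives the size bound.

Fix a pilot $v$, and let $J$ be uniform in $[r]$. The product $p_J(u)$ and the landmarks are $K_0+1$ exchangeable samples. Give a repeated sample width zero. Give any other sample the width $f_v(x^+)-f_v(x^-)$, where $x^+$ and $x^-$ are its neighbors among the samples in the order $\prec_v$. A missing upper neighbor counts as value one, and a missing lower neighbor as value zero.

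The widths sum to at most two, so the expected width of $p_J(u)$ is at most $2/(K_0+1)$. If $p_J(u)$ is a landmark, then $\hat p_J(u)=p_J(u)$. Otherwise both products lie between the same neighbors. In either case, their values under $f_v$ differ by at most the width. Multiply by $r$ and sum over the pilots. ∎

*Proof (of Proposition 4).* Use $K'$ of the samples as landmarks. Apply Definition 4 to each panel member $v'_i$ with her own order. Let $\psi(x)\in\{0,1\}^{c'K'}$ be the vector of cut indicators of the resulting profile.

Apply Lemma 2 to $v$ and the panel, and put $\vartheta_{(i,h)}=a_i\gamma_{(i,h)}$. Then $\|\vartheta\|_2\le1$. If $v$ is spanned, then, with the standard inner product,
$$|f_v(x)-\langle\vartheta,\psi(x)\rangle|\le\mathrm{err}'(x):=2c'\xi+\sum_i|f_{v'_i}(x)-\tilde f_{v'_i}(x)|.$$
For a fresh sample $x$ of $\nu$, Lemma 3 gives $\mathbb E\,\mathrm{err}'(x)\le2c'\xi+c'/(K'+1)$.

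Group the other samples into $T'$ pairs, and start with $\omega_1=0$. At step $j$, let $\lhd_j$ order products by increasing $\langle\omega_j,\psi(\cdot)\rangle$, with a fixed rule for ties. A *mistake* occurs if $\lhd_j$ and $\prec_v$ disagree on the $j$th pair. In that case, write the pair as $x_j\succ_v y_j$ and put
$$\omega_{j+1}=\omega_j+\psi(x_j)-\psi(y_j).$$
Otherwise put $\omega_{j+1}=\omega_j$. Output $\lhd_J$ for a uniform $J\in[T']$.

At a mistake we have $\langle\omega_j,\psi(x_j)-\psi(y_j)\rangle\le0$. Hence $\|\omega_{T'+1}\|_2^2\le T'c'K'$. If $v$ is spanned, it follows that
$$\sum_{\text{mistakes}}\big(f_v(x_j)-f_v(y_j)\big)\le\langle\vartheta,\omega_{T'+1}\rangle+E\le\sqrt{T'c'K'}+E,$$
where $E$ is the sum of $\mathrm{err}'$ over the $2T'$ paired samples. If $v$ is not spanned, the left side is at most $T'$.

Given $v$ and $\nu$, the $j$th pair is independent of $\lhd_j$. So the expectation of the left side is at least $\sum_j\mathbb E\,\Delta(\lhd_j)$. Therefore
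$$\mathbb E\,\Delta(\lhd_J)\le\frac{2d}{c'+1}+\sqrt{\frac{c'K'}{T'}}+\frac{2c'}{K'+1}+4c'\xi\le\beta+4c'\xi.\qquad∎$$
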